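# Minimax Change Point Localization in Gaussian Functional Data from Fewer Linear Scores than the Structural Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately mean changes in functional data can be located after each curve is reduced to $d$ linear scores. The curves are independent and Gaussian with a common covariance. There are $K$ jumps, of finite Mahalanobis size at least $\kappa$, and they span an Adjacent Deviation Subspace of dimension $q$. Suppose that $2\le d<q$, and that the means, the covariance and a sufficiently long window around each change are known. For the least favorable jumps and the best scores, we prove that the largest localization error is, up to absolute constants,

$$
\frac1{\kappa^2}\,\frac qd\Big(\frac Kq\Big)^{2/d}\min\{\log K,\ d+\log q\},
$$

where an error below one means exact recovery. The fraction of squared signal that can be guaranteed to every change is of order $(d/q)(q/K)^{2/d}$. We find its sharp constant when $d\to\infty$ and $\log\log(3K/q)=o(d)$. Rate-optimal scores are computed in expected polynomial time by decreasing a Newtonian energy. For fixed means and segment lengths proportional to the sample size, a fully data-driven version attains the same error bound asymptotically.

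## 1 Introduction

Functional observations are usually analyzed through a few linear scores. In change point analysis, these have traditionally come from functional principal components (Berkes et al., 2009; Aston and Kirch, 2012), which can miss a change altogether. Alternatives include fully functional statistics (Aue et al., 2018), covariance-weighted statistics (Kirch et al., 2026; Zhao and Feng, 2026) and random projections (Xu and Rho, 2026).

For a single change, the effect of a projection is well understood. Aston and Kirch (2018) quantified its efficiency, and one suitably whitened direction loses nothing. For multiple changes, Yu, Feng and Zhu (2025) introduced the Adjacent Deviation Subspace (ADS), the span of the jumps of the mean function. They showed that $q$ scores, where $q$ is the dimension of the ADS, have the same change points as the curves. Their aim was a low-dimensional representation that keeps the information about the changes and can be inspected visually.

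Two difficulties remain. First, having the same change points says little about information. Any single score that is orthogonal to no jump has this property, however faint the changes become. Second, $q$ can be as large as the number $K$ of changes, while one may wish to store or display only two or three series. We therefore ask how accurately all $K$ changes can be located from the best $d<q$ scores.

In this paper, we answer this question for Gaussian errors with a common covariance and all $2\le d<q\le K$. Write

$$
r=\frac dq\Big(\frac qK\Big)^{2/d},\qquad L=\min\{\log K,\ d+\log q\}. \tag{1.1}
$$

When only the locations within given windows are unknown, the minimax localization error is of order $L/(r\kappa^2)$. The factor $r$ is the order of the efficiency that can be guaranteed to all changes at once. The factor $L$ reflects the number of changes that must be left near that efficiency. We construct scores that control both quantities, and then estimate them from the data in the regime of fixed means considered by Yu, Feng and Zhu (2025).

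The closest earlier results concern the projection of $K$ unit vectors of $\mathbb R^q$ onto a $d$-dimensional subspace, with the smallest squared length as the criterion. For $d=1$, the zone theorem of Jiang and Polyanskii (2017) gives the optimal guarantee $\sin^2\{\pi/(2K)\}$. For $d\ge2$, the complex plank theorem of Ball (2001), applied to groups of vectors, gives order $d/K$. This has the order of $r$ when $d=2$ or $K\asymp q$, but in general it is smaller by the factor $(K/q)^{1-2/d}$. A union bound for random projections gives order $(d/q)K^{-2/d}$ (Dasgupta and Gupta, 2003; see also So et al., 2008). That is smaller than $r$ by the factor $q^{2/d}$, which is unbounded when $d=o(\log q)$. Rounding methods for fair principal components use $O(\sqrt K)$ extra dimensions (Tantipongpipat et al., 2019). Jain (2026) improves on the union bound for the different problem of two-sided embeddings with small distortion.

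Our proof borrows the idea of applying a maximum principle at an extremal point from the complex plank theorem (Ball, 2001; Ortega-Moreno, 2021; Glazyrin et al., 2021). The new ingredient is a subharmonicity property of power means over real subspaces. It yields the dependence on $q$ and also bounds the number of poorly retained changes.

Section 2 states the minimax results. Section 3 constructs the scores, Section 4 treats unknown parameters, and Section 5 concludes. The Supplementary Material contains all proofs.

## 2 Reduction below the Structural Dimension

### 2.1 Notation and Problem Setup

We work in $L^2(\mathcal T)$ for a compact interval $\mathcal T$. The orthogonal projection onto a subspace $F$ is $P_F$, and $\Phi$ is the standard normal distribution function. The letters $c$ and $C$ denote positive absolute constants.

We observe

$$
Y_i=\mu^{(k)}+\epsilon_i,\qquad z_{k-1}<i\le z_k,\quad k=1,\dots,K+1,
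$$

where $0=z_0<z_1<\dots<z_{K+1}=n$. The jumps are $\delta_k=\mu^{(k+1)}-\mu^{(k)}$. The ADS is $\mathbb S=\operatorname{Span}\{\delta_1,\dots,\delta_K\}$, and $q=\dim\mathbb S$ is the structural dimension.

**Assumption 2.1.** The errors are independent, centered and Gaussian, with a common injective covariance operator $\Sigma$.

**Assumption 2.2.** Each $\delta_k$ lies in the range of $\Sigma^{1/2}$, and $\kappa_k:=\|\Sigma^{-1/2}\delta_k\|\ge\kappa>0$.

The unit vectors $u_k=\Sigma^{-1/2}\delta_k/\kappa_k$ span a $q$-dimensional space $U$, which we identify with $\mathbb R^q$.

### 2.2 Concept of Retained Efficiency

**Definition 2.1.** A *reduction to $d$ scores* is a map $f(y)=(\langle y,v_1\rangle,\dots,\langle y,v_d\rangle)$, where $V=\operatorname{Span}\{v_1,\dots,v_d\}$ has dimension $d$. Its *efficiency* for the $k$th change is

$$
p_k(f)=\max_{v\in V\setminus\{0\}}\frac{\langle v,\delta_k\rangle^2}{\kappa_k^2\langle v,\Sigma v\rangle}.
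$$

Thus $\kappa_k^2p_k(f)$ is the squared Mahalanobis size of the $k$th jump in the sequence $f(Y_i)$. For a subspace $F\subset U$, put $p_k(F)=\|P_Fu_k\|^2$.

**Lemma 2.1.** *Let Assumptions 2.1 and 2.2 hold, and let $d\le q$. For every reduction $f$ to $d$ scores, some $d$-dimensional $F\subset U$ satisfies $p_k(f)\le p_k(F)$ for all $k$. Conversely, for every such $F$, the vector $(p_k(F))_k$ is a limit of vectors $(p_k(f))_k$.*

**Remark 2.1.** Taking $F=U$ shows that $q$ scores can make every efficiency arbitrarily close to one. A basis of $\mathbb S$ need not do so. One simulation design of Yu, Feng and Zhu (2025) has variances $2^{-j}$ and equal shifts in the first 20 coordinates. There the population ADS score has efficiency $400/\{(1-2^{-20})(2^{21}-2)\}\approx2\times10^{-4}$.

### 2.3 The Minimax Localization Error

Let $J_1,\dots,J_K$ be consecutive disjoint intervals in $\{1,\dots,n-1\}$, and let $\mathcal Z=J_1\times\dots\times J_K$ be the set of possible locations. In this subsection, the reduction and the estimator may depend on the windows, the segment means and $\Sigma$.

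**Theorem 2.1.** *Let Assumption 2.1 hold, let $2\le d<q\le K$, and define $r$ and $L$ by (1.1).*

*(a) For any $K$ jumps with structural dimension $q$ that satisfy Assumption 2.2, there are a reduction $f$ to $d$ scores and an estimator $\hat z$ based on $f(Y_1),\dots,f(Y_n)$ such that, for every integer $h\ge1$,*

$$
\max_{z\in\mathcal Z}\Pr\Big(\max_k|\hat z_k-z_k|\ge h\Big)\le14\exp\Big(L-\frac{h\kappa^2r}{200}\Big).
$$

*(b) For every $\kappa>0$, there are $K$ jumps with structural dimension $q$ and all $\kappa_k=\kappa$ that have the following property. If an integer $h\ge1$ satisfies $h\kappa^2r\le cL$ and $2h\le\min_k|J_k|$, then every reduction to $d$ scores and every estimator based on it satisfy*

$$
\max_{z\in\mathcal Z}\Pr\Big(\max_k|\hat z_k-z_k|\ge h\Big)\ge\frac13 .
$$

**Remark 2.2.** The case $h=1$ shows that the worst-case threshold for exact recovery is $\kappa^2\asymp L/r$. With two scores the minimax error is of order $\kappa^{-2}K\log q$. With three it is of order $\kappa^{-2}q^{1/3}K^{2/3}\log q$.

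**Remark 2.3.** For the unreduced curves, the same proof with all $p_k=1$ gives the familiar order $\kappa^{-2}\log K$; compare Verzelen et al. (2023). Reduction therefore costs at least a factor of order $q/d$, and it costs no more precisely when $d\gtrsim\log(K/q)$. For fixed $q\ge3$, using one score fewer than $q$ replaces $\log K$ by $K^{2/(q-1)}$. Underestimating the structural dimension can thus have a polynomial cost, however the remaining scores are chosen.

### 2.4 The Guaranteed Efficiency

Define

$$
\operatorname{Eff}(K,q,d)=\inf\ \sup_f\ \min_kp_k(f),
$$

where the infimum is over $K$ jumps with structural dimension $q$ that satisfy Assumption 2.2. By Lemma 2.1, this equals $\inf\max_F\min_k\|P_Fu_k\|^2$, with the infimum over $K$ unit vectors of $\mathbb R^q$. By continuity, it makes no difference whether they are required to span $\mathbb R^q$.

The function

$$
I(t)=\frac d2\log\frac d{qt}+\frac{q-d}2\log\frac{q-d}{q(1-t)},\qquad 0<t\le \frac dq,
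$$

decreases from infinity to zero. Let $t^*$ solve $I(t^*)=\log(K/q)$.

**Theorem 2.2.** *Let Assumption 2.1 hold and let $2\le d<q\le K$.*

*(a) We have $r/e\le\operatorname{Eff}(K,q,d)\le Cr$, and no larger absolute constant can replace $1/e$.*

*(b) We have $\operatorname{Eff}(K,q,d)\ge(1-2/\sqrt q)\,t^*$.*

*(c) If $d\to\infty$ and $\log\log(3K/q)=o(d)$, then $\operatorname{Eff}(K,q,d)/t^*\to1$.*

**Remark 2.4.** A uniformly random $F$ satisfies $\Pr\{p_k(F)\le t\}\le e^{-I(t)}$ (Dasgupta and Gupta, 2003). The union bound therefore leads to the equation $I(t)=\log K$. Theorem 2.2 shows that choosing the subspace well replaces $K$ by $K/q$ in this equation.

## 3 Construction of the Scores: Energy Descent

For $0\le\alpha\le d/2-1$, define

$$
\phi(p)=\int_p^1s^{-1-\alpha}\,ds,\qquad \mathcal E(F)=\sum_{k=1}^K\phi\{p_k(F)\},\qquad S(F)=\sum_{k=1}^Kp_k(F)^{-\alpha}.
$$

Whenever the energy $\mathcal E$ is finite, $S=K+\alpha\mathcal E$. In this section we take $\alpha=d/2-1$. Then $\phi(\|x\|^2)$ is, up to constants, the Newtonian potential of $\mathbb R^d$, or the logarithmic potential if $d=2$.

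Let $N_F(s)=\#\{k:p_k(F)\le s\}$. We seek a subspace that satisfies

$$
\min_kp_k(F)\ge r/20 \tag{3.1}
$$

and

$$
N_F(s)\le90\,qd\,(es/r)^{d/2}\quad\text{for all }s>0. \tag{3.2}
$$

It suffices to check (3.2) at the $K$ values $s=p_k(F)$.

Given a unit vector $w\perp F$ and $\tau\in(0,1)$, a *$(w,\tau)$-rotation* of $F$ is obtained as follows. Draw $v$ uniformly from the unit sphere of $F$, and take the orthogonal complement of $\sqrt{1-\tau}\,w+\sqrt\tau\,v$ in $F\oplus\mathbb Rw$.

**Algorithm 1 (energy descent).** The input is $d$ and unit vectors $u_1,\dots,u_K\in\mathbb R^q$.

1. Draw uniformly random $d$-dimensional subspaces $F$ until $S(F)\le2d(e/r)^{d/2}$.
2. If (3.1) and (3.2) hold, return $F$.
3. If $p_k(F)<r/20$ for some $k$, let $w$ be the unit vector along $u_k-P_Fu_k$, and put $\tau=r/8$. Otherwise choose $s=p_k(F)$ at which (3.2) fails, draw $w$ uniformly from the unit sphere of $F^\perp$, and put $\tau=2eqs$.
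4. Draw a $(w,\tau)$-rotation $F'$. Replace $F$ by $F'$ if $\mathcal E(F')<\mathcal E(F)$. Return to Step 2.

**Theorem 3.1.** *Let $2\le d<q\le K$. For every input, Algorithm 1 is well defined and stops after $O(K\log q)$ iterations in expectation. Its output satisfies (3.1), (3.2) and*

$$
\sum_{k=1}^K\exp\{-20\,y\,p_k(F)/r\}\le7e^{L-y}\quad\text{for all }y\ge L. \tag{3.3}
$$

**Remark 3.1.** A rotation is a rank-one update of a basis of $F$, so an iteration takes $O(Kq+K\log K)$ real operations. Property (3.1) alone would give $\log K$ in place of $L$ in (3.3). Property (3.2) is needed to match the lower bound.

## 4 Estimating the Locations with Unknown Parameters

We now drop the knowledge of $K$, $q$, $\Sigma$, the means and the windows.

**Assumption 4.1.** The number $K$, the means and $\Sigma$ do not depend on $n$, and each $(z_k-z_{k-1})/n$ has a positive limit.

The procedure uses a difference-based covariance estimator and an order-preserving split, as in Yu, Feng and Zhu (2025); the split goes back to Zou et al. (2020). Here the training part is a vanishing fraction of the sample.

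**Algorithm 2.** The input is $d$ and $Y_1,\dots,Y_n$. Put $\ell=\lceil\log n\rceil$.

1. Let $\mathcal D_1$ be a uniformly random residue class of indices modulo $\ell$, and let $\mathcal D_2$ be its complement. Let $\hat\Sigma$ be half the average of $(Y_{i+\ell}-Y_i)\otimes(Y_{i+\ell}-Y_i)$ over $i,i+\ell\in\mathcal D_1$. Put $A=(\hat\Sigma+\ell^{-1}\mathrm{Id})^{-1/2}$.
2. Cut $\{1,\dots,n\}$ into $\ell$ consecutive blocks whose lengths differ by at most one. Let $\bar Y_j$ be the mean over $\mathcal D_1$ in block $j$. Flag $j$ if $\|\bar Y_{j+1}-\bar Y_j\|>1/\ell$.
3. Let $\hat K$ be the number of maximal runs of flags, and let $j_k$ be the first index of the $k$th run. Let $\hat J_k$ be the union of blocks $j_k$ and $j_k+1$. Put $\hat\delta_k=\bar Y_{j_k+2}-\bar Y_{j_k-1}$ and $\hat m_k=(\bar Y_{j_k+2}+\bar Y_{j_k-1})/2$.
4. Put $\tilde u_k=A\hat\delta_k/\|A\hat\delta_k\|$. Let $\hat U$ be spanned by the eigenfunctions of $\sum_k\tilde u_k\otimes\tilde u_k$ with eigenvalues above $1/\ell$. Let $\hat u_k$ be the normalized projection of $\tilde u_k$ onto $\hat U$.
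5. Apply Algorithm 1 to the $\hat u_k$ in $\hat U$, obtaining $\hat F$. The reduction is given by a basis of $A\hat F$.
6. Put $g_k=AP_{\hat F}\hat u_k/\|P_{\hat F}\hat u_k\|$, and return

$$
\hat z_k\in\mathop{\arg\min}_{z\in\hat J_k}\sum_{i\in\hat J_k\cap\mathcal D_2,\ i\le z}\langle g_k,Y_i-\hat m_k\rangle .
$$

If a step is undefined, the output is arbitrary.

**Theorem 4.1.** *Let Assumptions 2.1, 2.2 and 4.1 hold, and let $2\le d<q$. For every fixed integer $h\ge1$, Algorithm 2 satisfies*

$$
\limsup_{n\to\infty}\ \Pr\Big(\hat K\ne K\ \text{ or }\ \max_k|\hat z_k-z_k|\ge h\Big)\le14\exp\Big(L-\frac{h\kappa^2r}{200}\Big).
$$

**Remark 4.1.** The curves in $\mathcal D_2$ enter only through their $d$ scores. The bound is that of Theorem 2.1(a), and it requires no condition on the gaps or decay of the eigenvalues of $\Sigma$.

## 5 Conclusion

For Gaussian curves with a common covariance, we have determined the worst-case price of using $2\le d<q$ linear scores. It depends on the jumps through $K$, $q$ and $\kappa$, and it is attained by computable scores.

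Several questions remain. We have not determined the leading constant of $\operatorname{Eff}(K,q,d)$ for fixed $d$; when $q=d+1$, this is the problem of optimally covering real projective space by caps. Our theorems do not cover a single score, serial dependence or segment-specific covariances. Finally, Theorem 4.1 keeps the means fixed, whereas the bounds in Theorems 2.1 and 3.1 are nonasymptotic.

## Supplementary Material

### S.1 Proof of Lemma 2.1

Since $\langle v,\delta_k\rangle=\kappa_k\langle\Sigma^{1/2}v,u_k\rangle$, we have $p_k(f)=\|P_Gu_k\|^2$ with $G=\Sigma^{1/2}V$. For $x\in G$, we have $\langle x,u_k\rangle=\langle P_Ux,u_k\rangle$ and $\|P_Ux\|\le\|x\|$. Hence any $d$-dimensional $F$ with $P_UG\subset F\subset U$ works.

For the converse, approximate a basis of $F$ by elements of the range of $\Sigma^{1/2}$, which is dense. ∎

### S.2 Two Inequalities for the Energy

**Lemma S.1.** *Let $2\le d<q$ and $0\le\alpha\le d/2-1$. Let $F$ be $d$-dimensional, with all $p_j=p_j(F)$ positive.*

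*(i) If $p_k<s<1$, there is a $d$-dimensional $F'$ with $p_k(F')=s$ and*

$$
\sum_{j\ne k}\phi\{p_j(F')\}\le\sum_{j\ne k}\phi\Big\{\Big(\frac{1-s}{1-p_k}\Big)^{1/d}p_j\Big\}.
$$

*(ii) If $F'$ is a $(w,\tau)$-rotation of $F$ and $W=F\oplus\mathbb Rw$, then for every $j$,*

$$
\mathbb E\,\phi\{p_j(F')\}\le\phi\big[(1-\tau)^{1/d}\max\{p_j,\ \tau\|P_Wu_j\|^2\}\big].
$$

*Proof.* The *power mean* of a random variable $X\geq 0$ will mean $(\mathbb EX^{-\alpha})^{-1/\alpha}$, or $\exp(\mathbb E\log X)$ if $\alpha=0$. It is homogeneous of degree one, and $\phi$ maps it to $\mathbb E\phi(X)$.

*Subharmonicity.* Let $W$ be any Euclidean space of dimension $d+1$, and let $\nabla$ and $\Delta$ be the gradient and Laplacian on its unit sphere. For $u\in W$, the squared length of the projection of $u$ onto the hyperplane with unit normal $\nu$ is $p_u(\nu)=\|u\|^2-b^2$, where $b=\langle u,\nu\rangle$. From $\Delta b=-db$ and $\|\nabla b\|^2=p_u$, we get

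$$
\Delta p_u=2db^2-2p_u,\qquad\|\nabla p_u\|^2=4b^2p_u .
$$

For $\varepsilon>0$, put $l_u=\log(p_u+\varepsilon)$. Then $\|\nabla l_u\|^2\le4b^2/(p_u+\varepsilon)$, so

$$
\Delta l_u=\frac{2db^2-2p_u}{p_u+\varepsilon}-\|\nabla l_u\|^2\ge-2+\Big(\frac d2-1\Big)\|\nabla l_u\|^2 .
$$

Let $u$ have a compactly supported law $Q$, and let $M_\varepsilon(\nu)$ be the power mean of $p_u(\nu)+\varepsilon$. Write $\tilde{\mathbb E}$ for expectation under the law proportional to $e^{-\alpha l_u}Q(du)$. Since $\alpha\le d/2-1$,

$$
\Delta\log M_\varepsilon=\tilde{\mathbb E}\Delta l_u-\alpha\tilde{\mathbb E}\|\nabla l_u\|^2+\alpha\|\tilde{\mathbb E}\nabla l_u\|^2\ge-2 .
$$

For a unit vector $w$, we also have $\Delta\log\langle\nu,w\rangle\le-d$ on the hemisphere $\langle\nu,w\rangle>0$. Therefore

$$
\log M_\varepsilon(\nu)-\frac2d\log\langle\nu,w\rangle \tag{S.1}
$$

is subharmonic there. On any closed cap within this hemisphere, it attains its maximum on the boundary.

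*Part (i).* Take $W=F+\mathbb Ru_k$ and $w=u_k$. Let $Q$ be the empirical law of $P_Wu_j$, $j\ne k$. The unit normal $\nu_0$ of $F$ in $W$ can be chosen with $\langle\nu_0,w\rangle=\sqrt{1-p_k}$. It then lies in the cap $\langle\nu,w\rangle\ge\sqrt{1-s}$. By (S.1), some boundary point $\nu_\varepsilon$ satisfies

$$
M_\varepsilon(\nu_\varepsilon)\ge\Big(\frac{1-s}{1-p_k}\Big)^{1/d}M_\varepsilon(\nu_0).
$$

Let $\nu$ be a limit point as $\varepsilon\downarrow0$, and take $F'=W\cap\nu^\perp$. The claim follows because a power mean of finitely many nonnegative numbers is continuous.

*Part (ii).* Let $\omega$ be a coordinate of a uniform point on the unit sphere of $\mathbb R^d$. Let $m(x,y)$ be the power mean of

$$
1-\big\{\sqrt{(1-x)(1-y)}+\sqrt{xy}\,\omega\big\}^2 ,
$$

and note that $m(x,y)=m(y,x)$.

Take $Q$ to be the law of $\sqrt{1-x}\,w+\sqrt x\,v$, with $v$ uniform on the unit sphere of $F$. Then (S.1) is constant on the boundary of the cap $\langle\nu,w\rangle\ge\sqrt{1-y}$. Compare the boundary with the center and let $\varepsilon\downarrow0$. Monotone convergence gives

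$$
m(x,y)\ge x(1-y)^{1/d},\qquad 0<x\le1,\quad 0<y<1 .
$$

If $x\le\tau$, symmetry also gives $m(x,\tau)\ge\tau(1-x)^{1/d}\ge\tau(1-\tau)^{1/d}$. Thus $m(x,\tau)\ge(1-\tau)^{1/d}\max(x,\tau)$ in all cases. Finally, the power mean of $p_j(F')$ is $\|P_Wu_j\|^2m(x,\tau)$ with $x=p_j/\|P_Wu_j\|^2$. ∎

We also need the mean of $S(F)$ for a uniformly random $F$. Each $p_k(F)$ then has the $\mathrm{Beta}\{d/2,(q-d)/2\}$ law. Put

$$
\Lambda(\beta)=\int_0^\beta\log\frac{q-2s}{d-2s}\,ds .
$$

The digamma function satisfies $\psi'(x)\le1/(x-1)$ for $x>1$. Hence

$$
\log\mathbb Ep_k^{-\alpha}=\int_0^\alpha\{\psi(q/2-s)-\psi(d/2-s)\}\,ds\le\Lambda(1+\alpha)-\Lambda(1).
$$

Since $\Lambda(1)\ge\log(q/d)$, we obtain

$$
\mathbb ES(F)\le\frac{Kd}q\,e^{\Lambda(1+\alpha)} . \tag{S.2}
$$

Moreover, $\Lambda(d/2)=\frac d2\log\frac qd+\frac{q-d}2\log\frac q{q-d}\le\frac d2\log\frac{eq}d$. For $\alpha=d/2-1$, it follows that

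$$
\mathbb ES(F)\le d(e/r)^{d/2}. \tag{S.3}
$$

### S.3 Proof of Theorem 3.1

Here $1+\alpha=d/2$ and $d/K\le r<1$. By (S.3) and Markov's inequality, each draw in Step 1 succeeds with probability at least $1/2$. The initial energy is almost surely finite and never increases. Hence $S(F)\le2d(e/r)^{1+\alpha}$ throughout.

*Expected decrease.* Put $\gamma=(1-\tau)^{1/d}$. Direct calculation gives

$$
\phi\{\gamma\max(p,x)\}=\phi(p)+p^{-\alpha}\phi(\gamma)-\gamma^{-\alpha}[\phi(p)-\phi(x)]_+,
\qquad
\phi(\gamma)\le\frac{\gamma^{-\alpha}\tau}{d(1-\tau)}.
$$

For $\tau\le1/8$, Lemma S.1(ii) therefore gives, conditionally on $F$ and $w$,

$$
\mathcal E(F)-\mathbb E\,\mathcal E(F')\ge\gamma^{-\alpha}\Big\{\sum_j\big[\phi(p_j)-\phi(\tau\|P_Wu_j\|^2)\big]_+-\frac{16}7\,\tau\,(e/r)^{1+\alpha}\Big\}. \tag{S.4}
$$

We show that in both cases of Step 3, the expression in braces has mean at least $(e/r)^\alpha/8$.

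Suppose first that $p_k<r/20$. Then $\tau=r/8$ and $\|P_Wu_k\|=1$, so the $k$th summand is at least $\tau^{-\alpha}\log(5/2)$. The subtracted term is at most $(2e/7)\tau^{-\alpha}$. The claim follows from $\log(5/2)-2e/7>1/8$ and $\tau^{-\alpha}\ge(e/r)^\alpha$.

Suppose instead that (3.2) fails at some $s\ge r/20$. Since $N_F(s)\le s^\alpha S(F)$, this forces $s<1/(45q)$. Thus $\tau=2eqs<1/8$, and the rotation is well defined.

For each $j$, the quantity $\|P_Wu_j\|^2$ has the law of $p_j+(1-p_j)\omega^2\ge\omega^2$, where $\omega$ is now a coordinate of a uniform point on the unit sphere of $\mathbb R^{q-d}$. We have $\mathbb E\omega^2=1/(q-d)$ and $\mathbb E\omega^4\le3(\mathbb E\omega^2)^2$. By the Paley–Zygmund inequality, $\omega^2\ge1/(2q)$ with probability at least $1/12$. On that event, $\tau\|P_Wu_j\|^2\ge es$. Also,

$$
\phi(s)-\phi(es)=s^{-\alpha}\int_0^1e^{-\alpha x}\,dx\ge\frac{s^{-\alpha}}{1+\alpha}.
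$$

The sum in (S.4) therefore has mean at least

$$
\frac{N_F(s)\,s^{-\alpha}}{6d}>15\,qs\,(e/r)^{1+\alpha}.
$$

The subtracted term is less than $13\,qs\,(e/r)^{1+\alpha}$. As $s\ge r/20$, the difference exceeds $(e/r)^\alpha/8$.

*Number of iterations.* Rejecting increases of the energy can only improve the expected decrease. Since $\mathcal E\ge0$, the expected number of iterations is at most $8(r/e)^\alpha\,\mathbb E\,\mathcal E(F_0)$, where $F_0$ is the subspace from Step 1.

If $d\ge3$, then $\mathcal E(F_0)\le S(F_0)/\alpha\le12(e/r)^{1+\alpha}$, which gives at most $96e/r=O(K)$ iterations. If $d=2$, the first draw is always accepted, and $\mathbb E\,\mathcal E(F_0)=K\{\psi(q/2)-\psi(1)\}=O(K\log q)$.

*Proof of (3.3).* By (3.1), the sum is at most $Ke^{-y}$. This settles the case $L=\log K$. Otherwise $L=d+\log q$, so $y\ge d$. Using (3.1), (3.2) and $x\le e^{x-1}$, the sum equals

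$$
\int_1^\infty ye^{-yx}N_F(rx/20)\,dx\le90\,qd\Big(\frac e{20}\Big)^{d/2}\frac{y\,e^{-y}}{y-d/2}\le49\,q\,e^{-y}\le7e^{L-y}.
$$

The second inequality uses $d(e/20)^{d/2}\le e/10$. ∎

### S.4 Least Favorable Jumps

**Lemma S.2.** *Let $2\le d<q\le K$. There are $K$ unit vectors spanning $\mathbb R^q$ such that every $d$-dimensional $F$ satisfies*

$$
N_F(Cr)\ge\min(K/4,\ 2^dq).
$$

*Proof.* Put $R=(K/q)^{1/d}/720$.

If $R<1$, then $d/q\le720^2r$. Repeat each vector of an orthonormal basis $\lfloor K/q\rfloor$ times, and fill the list arbitrarily. The squared projections of the basis sum to $d$, so at least half of them are at most $2d/q$. This gives at least $K/4$ indices.

Now let $R\ge1$. We use nets obtained by random rounding, in the manner of Livshyts (2021). Put $m=d+1$ and

$$
\mathcal N=\{x\in\mathbb Z^m:R\sqrt m\le\|x\|\le(R+2)\sqrt m\}.
$$

The unit cubes centered at these points lie in the shell with radii $(R-\frac12)\sqrt m$ and $(R+\frac52)\sqrt m$. The unit ball has volume at most $(2\pi e/m)^{m/2}$. Therefore

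$$
|\mathcal N|\le3m(2\pi e)^{m/2}(7R/2)^d\le(90R)^d .
$$

Choose $B=\lfloor q/m\rfloor\ge q/(2d+1)$ mutually orthogonal copies of $\mathbb R^m$ in $\mathbb R^q$. In each copy, list the normalized points of $\mathcal N$, each $8^d$ times. This uses at most $BK/q\le K/3$ vectors. Fill the remaining places so that the list spans $\mathbb R^q$.

Fix $F$. At least $B/2$ of the copies $W$ satisfy $\operatorname{tr}(P_FP_W)\le2d/B$. Since $\dim W>d$, each contains a unit vector $\nu\perp F$. Round the coordinates of $(R+1)\sqrt m\,\nu$ to neighboring integers, independently and without bias. The result $x$ always belongs to $\mathcal N$, and

$$
\mathbb E\|P_Fx\|^2\le\tfrac14\operatorname{tr}(P_FP_W)\le\frac d{2B}.
$$

Some normalized point in this copy therefore has squared projection at most $1/(2BR^2)\le2\cdot720^2r$. Counting repetitions, we obtain at least $8^dB/2\ge2^dq$ indices. ∎

### S.5 Proof of Theorem 2.1

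*Part (a).* Let $X_j$ be a random walk with $N(\rho/2,1)$ steps, where $\rho>0$. Then $\exp(-\rho X_j/2+j\rho^2/8)$ is a martingale with mean one. The maximal inequality gives

$$
\Pr(X_j\le0\text{ for some }j\ge h)\le e^{-h\rho^2/8}. \tag{S.5}
$$

Take $F$ from Theorem 3.1. By Lemma 2.1, choose $f$ with $p_k(f)\ge\frac45p_k(F)$ for all $k$. Choose $g_k\in V$ with $\langle g_k,\Sigma g_k\rangle=1$ and $\langle g_k,\delta_k\rangle=\rho_k:=\kappa_k\sqrt{p_k(f)}$. With $m_k=(\mu^{(k)}+\mu^{(k+1)})/2$, let $\hat z_k$ minimize

$$
\sum_{i\in J_k,\ i\le z}\langle g_k,Y_i-m_k\rangle
$$

over $z\in J_k$. On either side of $z_k$, the increments of this criterion away from $z_k$ form a walk as in (S.5). Hence

$$
\Pr\Big(\max_k|\hat z_k-z_k|\ge h\Big)\le2\sum_k\exp\{-h\kappa^2p_k(F)/10\}. \tag{S.6}
$$

Put $y=h\kappa^2r/200$. If $y\ge L$, apply (3.3). If $y<L$, the asserted bound exceeds one.

*Part (b).* Place the vectors $u_k$ of Lemma S.2 in any $q$-dimensional subspace of $L^2(\mathcal T)$, and put $\delta_k=\kappa\Sigma^{1/2}u_k$. In each $J_k$, fix two candidate locations at distance $2h-1$. Choose between them by independent fair coins. An estimator whose errors are all below $h$ identifies every coin.

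The reduced observations in different windows are independent, and those in $J_k$ depend only on the $k$th coin. Those outside the windows depend on no coin. In $J_k$, the two hypotheses are Gaussian laws with a common covariance, at Mahalanobis distance $\kappa\sqrt{(2h-1)p_k(f)}$. The Bayes probability of identifying all the coins is therefore

$$
\prod_k\Phi\Big\{\frac\kappa2\sqrt{(2h-1)p_k(f)}\Big\}\le\Phi\big(\sqrt{Ch\kappa^2r}\big)^N,
\qquad N=\lceil\min(K/4,\,2^dq)\rceil .
$$

Here we used Lemmas 2.1 and S.2.

Since $L\le4\log(1+N)$, the right side is at most $\Phi\{\sqrt{4Cc\log(1+N)}\}^N$. When $4Cc\le1$, this tends to zero as $N\to\infty$, uniformly in $c$. For each of the finitely many remaining $N$, it tends to $2^{-N}\le1/2$ as $c\downarrow0$. A small absolute $c$ thus makes it at most $2/3$ for every $N\ge1$. ∎

### S.6 Proof of Theorem 2.2

*A general lower bound.* We first show that, for $0<t\le d/q$,

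$$
K\le q(1-t)e^{I(t)}\quad\Longrightarrow\quad\operatorname{Eff}(K,q,d)\ge t. \tag{S.7}
$$

Fix the unit vectors and $\alpha\in[0,d/2-1]$. The energy is lower semicontinuous on the compact set of $d$-dimensional subspaces, so it has a minimizer $F$. All $p_j(F)$ are positive, and $S(F)$ is at most its mean over a uniformly random subspace.

Let $p=p_k(F)<1$. By minimality and Lemma S.1(i), for $p<s<1$,

$$
\phi(s)+\sum_{j\ne k}\phi\Big\{\Big(\frac{1-s}{1-p}\Big)^{1/d}p_j\Big\}\ge\mathcal E(F),
$$

with equality at $s=p$. Differentiating at $s=p$ gives

$$
d(1-p)\,p^{-1-\alpha}\le S(F). \tag{S.8}
$$

Put $\beta(t)=-tI'(t)=(d-qt)/\{2(1-t)\}$, which decreases from $d/2$ to zero. Since $\Lambda'\{\beta(t)\}=-\log t$, we have

$$
I(t)=-\beta(t)\log t-\Lambda\{\beta(t)\}.
$$

Indeed, the two sides have the same derivative and vanish at $d/q$.

If $\beta=\beta(t)\ge1$, take $\alpha=\beta-1$. Then (S.8), (S.2) and the hypothesis of (S.7) give $(1-p)p^{-\beta}\le(1-t)t^{-\beta}$. Hence $p\ge t$.

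If $\beta(t)<1$, then $I(t)=\int_t^{d/q}\beta(s)s^{-1}ds\le\log\{d/(qt)\}$. Taking $\alpha=0$ in (S.8) gives $d(1-p)/p\le K\le d(1-t)/t$. Again $p\ge t$, which proves (S.7).

*The bounds in (a).* The upper bound follows from Lemma S.2. For $t=r/e$, the hypothesis of (S.7) reads

$$
e^{d}(1-d/q)^{q-d}(1-t)^{2-(q-d)}\ge1 .
$$

If $q-d\ge2$, this follows from $(1-d/q)^{q-d}\ge e^{-d}$. If $q=d+1$, the left side is $e^d(1-t)/(d+1)\ge e^2(1-1/e)/3>1$.

*Part (b).* Let $0<\eta<1$, $t\le d/q$ and $t'=(1-\eta)t$. For $s\in[t',t]$, we have $\beta(s)\ge d(1-s/t)/\{2(1-t')\}$. Integration gives

$$
I(t')-I(t)\ge\frac{d\eta^2}{4(1-t')}. \tag{S.9}
$$

We may assume $q>4$. With $t=t^*$ and $\eta=2/\sqrt q$, the right side is at least $t'/(1-t')\ge-\log(1-t')$. Thus (S.7) applies to $t'$.

*Part (c).* Since $q>d\to\infty$, part (b) gives the lower limit. For the upper limit, fix $\eta\in(0,1)$ and put $t=t^*/(1-\eta)$. A list containing an orthonormal basis shows that $\operatorname{Eff}\le d/q$, so we may assume $t<d/q$.

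Each set $\{u:\|u\|=1,\ \|P_Fu\|^2\le t\}$ has the same normalized surface measure $\theta$. By the beta density and Stirling's formula,

$$
\theta\ge\frac{t^{d/2}(1-t)^{(q-d)/2}}{(d/2)\,\mathrm B\{d/2,(q-d)/2\}}\ge\frac cd\,e^{-I(t)} .
$$

We use two published facts.

- A class of sets defined by one polynomial inequality of bounded degree in $m$ real parameters has VC dimension $O(m)$ (Goldberg and Jerrum, 1995).
- For such a class of VC dimension $v$ and any probability measure, some set of $O\{v\theta^{-1}\log(2/\theta)\}$ points meets every member of measure at least $\theta$ (Blumer et al., 1989).

Our sets are parametrized by the $qd$ entries of an orthonormal basis of $F$. By (S.9), $I(t)\le\log(K/q)-d\eta^2/4$. The number of points needed to meet all the sets is therefore at most

$$
Cqd^2e^{I(t)}\{I(t)+\log d\}\le CKd^2e^{-d\eta^2/4}\{\log(K/q)+\log d\}=o(K).
$$

Hence $\operatorname{Eff}\le t$ eventually. Let $\eta\downarrow0$.

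*Optimality of $1/e$.* Fix $M>1$, take $q=d^2$ and $K=q\lceil M^{d/2}\rceil$, and let $d\to\infty$. The equation for $t^*$ shows that $qt^*/d\to x$, where $x\in(0,1)$ solves $xe^{1-x}=1/M$. By (c), $\operatorname{Eff}/r\to Mx=e^{x-1}$. This tends to $1/e$ as $M\to\infty$. ∎

### S.7 Proof of Theorem 4.1

*Training errors.* Condition on the residue class; the following bounds are uniform in it. Each block contains of order $n/\ell^2$ training curves. Summing second moments over the blocks gives

$$
\max_j\|\bar Y_j-\mathbb E\bar Y_j\|=O_p(\ell^{3/2}n^{-1/2}).
$$

The summands of $\hat\Sigma$ are 1-dependent and have bounded second moments in Hilbert–Schmidt norm. At most $K$ of them straddle a change. Hence $\|\hat\Sigma-\Sigma\|_{\mathrm{op}}=O_p(\ell^{1/2}n^{-1/2})$. Both errors are $o_p(\ell^{-2})$.

*Windows.* Let $z_k$ lie in block $j$. For large $n$, we have $\mathbb E\bar Y_{j+1}-\mathbb E\bar Y_{j-1}=\delta_k$. With probability tending to one, at least one of $j-1$ and $j$ is flagged for each change, and no other index is flagged. On this event:

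- $\hat K=K$;
- $z_k$ is the only change point in $\hat J_k$;
- blocks $j_k-1$ and $j_k+2$ lie in segments $k$ and $k+1$, respectively.

Since $\|A\|_{\mathrm{op}}\le\ell^{1/2}$, it follows that

$$
\|A(\hat\delta_k-\delta_k)\|+\|A(\hat m_k-m_k)\|=o_p(\ell^{-1}). \tag{S.10}
$$

*Directions.* As quadratic forms, $\hat\Sigma+\ell^{-1}\mathrm{Id}$ lies between $\{1\pm o_p(1)\}(\Sigma+\ell^{-1}\mathrm{Id})$, and the same holds for the inverses. Monotone convergence then gives $\|A\delta\|\to\|\Sigma^{-1/2}\delta\|$ in probability for each $\delta\in\mathbb S$.

By polarization and (S.10), the Gram matrix of the $\tilde u_k$ converges in probability to that of the $u_k$. Its $q$th eigenvalue therefore has a positive limit. Each $\tilde u_k$ is within $o_p(\ell^{-1})$ of the $q$-dimensional space $A\mathbb S$, so all later eigenvalues are $o_p(\ell^{-2})$. Thus $\dim\hat U=q$ with probability tending to one, and

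$$
\|A\delta_k-\kappa_k\hat u_k\|=o_p(1).
$$

*Scores.* On these events, $\hat p_k=\|P_{\hat F}\hat u_k\|^2$ satisfies (3.1) and (3.3). The definition of $g_k$ gives

$$
\langle g_k,\delta_k\rangle=\kappa_k\sqrt{\hat p_k}+o_p(1),\qquad\langle g_k,\hat m_k-m_k\rangle=o_p(1),
$$

and

$$
\langle g_k,\Sigma g_k\rangle\le1+\ell\,\|\hat\Sigma-\Sigma\|_{\mathrm{op}}=1+o_p(1).
$$

*Locations.* With probability at least $1-K(2h+1)/\ell$, no index of $\mathcal D_1$ is within distance $h$ of a change point. Condition on such a split, on the training curves and on the randomness of Algorithm 1.

The event $|\hat z_k-z_k|\ge h$ then requires one of two Gaussian random walks over $\mathcal D_2$ to be nonpositive after at least $h$ steps. Standardize each walk to have $N(\rho/2,1)$ steps. By the last two displays and $\hat p_k\ge r/20$, with probability tending to one, all $2K$ walks have $\rho>0$ and $\rho^2\ge\frac45\kappa^2\hat p_k$.

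Hence (S.6) holds conditionally, with $\hat p_k$ in place of $p_k(F)$. Apply (3.3) as before and take expectations. ∎

## References

Aston, J. A. D. and Kirch, C. (2012). Detecting and estimating changes in dependent functional data. *J. Multivariate Anal.* 109, 204–220.

Aston, J. A. D. and Kirch, C. (2018). High dimensional efficiency with applications to change point tests. *Electron. J. Stat.* 12, 1901–1947.

Aue, A., Rice, G. and Sönmez, O. (2018). Detecting and dating structural breaks in functional data without dimension reduction. *J. R. Stat. Soc. B* 80, 509–529.

Ball, K. (2001). The complex plank problem. *Bull. London Math. Soc.* 33, 433–442.

Berkes, I., Gabrys, R., Horváth, L. and Kokoszka, P. (2009). Detecting changes in the mean of functional observations. *J. R. Stat. Soc. B* 71, 927–946.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 929–965.

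Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms* 22, 60–65.

Glazyrin, A., Karasev, R. and Polyanskii, A. (2021). Covering by planks and avoiding zeros of polynomials. arXiv:2112.05382.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 131–148.

Jain, V. (2026). The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782.

Jiang, Z. and Polyanskii, A. (2017). Proof of László Fejes Tóth's zone conjecture. *Geom. Funct. Anal.* 27, 1367–1377.

Kirch, C., Ranošová, H. and Wendler, M. (2026). Fully functional weighted testing for abrupt and gradual location changes in functional time series. arXiv:2601.16058.

Livshyts, G. V. (2021). The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *J. Anal. Math.* 145, 257–306.

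Ortega-Moreno, O. (2021). The complex plank problem, revisited. arXiv:2111.03961.

So, A. M.-C., Ye, Y. and Zhang, J. (2008). A unified theorem on SDP rank reduction. *Math. Oper. Res.* 33, 910–920.

Tantipongpipat, U., Samadi, S., Singh, M., Morgenstern, J. and Vempala, S. (2019). Multi-criteria dimensionality reduction with applications to fairness. *Advances in Neural Information Processing Systems* 32.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51, 1586–1610.

Xu, Y. and Rho, Y. (2026). Change point analysis of high-dimensional data using random projections. arXiv:2602.19988.

Yu, L., Feng, L. and Zhu, X. (2025). Functional change point detection via adjacent deviation subspace. arXiv:2506.15143.

Zhao, P. and Feng, L. (2026). Adaptive ridge-regularized Hotelling change-point tests for functional data. arXiv:2607.16976.

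Zou, C., Wang, G. and Li, R. (2020). Consistent selection of the number of change-points via sample-splitting. *Ann. Statist.* 48, 413–439.
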